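# The Capacitated Arc Routing Problem: Cut and Parity Conditions Suffice up to a Logarithmic Overload

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-index relaxation of the undirected Capacitated Arc Routing Problem (CARP), with $K$ vehicles of capacity $Q$ and total demand at most $KQ$. This relaxation has one deadheading variable per edge and two classes of cutset inequalities. We show that each of its integer solutions with even degrees can be turned into $K$ routes with no additional deadheading and with loads at most $(2H_K-1)Q$, where $H_K$ is the $K$-th harmonic number. A load of $H_KQ$ can be unavoidable. For $L\ge4$, loads at most $LQ$ can be obtained by multiplying the total cost by at most $1+L\exp(1-L/2)$, and a factor arbitrarily close to $1/(1-\exp(-L))$ can be unavoidable.

When all the edges are required, both constructions extend to fractional solutions, with loads three times larger. In this case the two classes of inequalities describe the polyhedron of deadheading vectors up to a factor $\Theta(\log K)$ in the capacity. Moreover, $K$ routes of at most the optimal cost, with loads $O(Q\log K)$, can be found in polynomial time. For an arbitrary set of required edges, we obtain loads of the same order with a deadheading cost within a constant factor of the optimum.

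**Keywords:** arc routing problems, polyhedral combinatorics, Eulerian graphs, iterated rounding, approximation algorithms

## 1. Introduction

In refuse collection, street sweeping and winter gritting, a fleet of vehicles has to service the streets of a network. The cost of the service itself is fixed in advance. What the planner controls is the *deadheading*, that is, the travel along streets without servicing them.

The basic model is the Capacitated Arc Routing Problem (CARP) of Golden and Wong [11]. We are given a connected undirected graph $G=(V,E)$, with parallel edges allowed but no loops, and a depot, which is node 1. There are $K$ vehicles of integer capacity $Q$. Each edge $e$ has a rational cost $c_e\ge0$ and an integer demand $d_e$, with $0\le d_e\le Q$. The edges of positive demand are called *required* and form the set $R$. A *$K$-route* consists of $K$ closed walks through the depot, possibly trivial, in which one traversal of each required edge is marked as its service. The *load* of a walk is the demand that it services. The CARP asks for a cheapest $K$-route with all loads at most $Q$. We assume throughout that $R\ne\emptyset$ and that the total demand is at most $KQ$.

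The CARP is NP-hard to approximate within a factor smaller than $3/2$ [11]. Its approximation algorithms rest on the tour partitioning method of Haimovich and Rinnooy Kan [14]. With an unlimited fleet, this method gives the ratio $7/2$ (Jansen [16], van Bevern et al. [4]). Recently, Zhao and Xiao [20] obtained the ratio $2$ for unit demands and $2+\ln2+\varepsilon$ for general demands, and Wang [19] improved the latter to $5/2$. If all the edges are required, partitioning an optimal postman tour gives a cost within $1+\varepsilon$ of the optimum with loads $O(Q/\varepsilon)$. All these guarantees refer to the total cost. They do not bound the deadheading cost in terms of its own optimum.

For lower bounds, Belenguer and Benavent [2] introduced a polyhedral approach. They observed that the largest gains came from two classes of inequalities, the capacity and the odd cutset inequalities, which involve only the total deadheading on each edge. The resulting *one-index* model was developed further in [3], and it is the first phase of the exact algorithm of Bode and Irnich [5]. However, it is only a relaxation: its integer solutions need not decompose into feasible routes. To our knowledge, no nontrivial bound was known on the overload that such a decomposition may require. Our purpose is to determine this overload, which we do within a factor of two.

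Section 2 presents the relaxation. Section 3 contains our main tool, a counting argument that lets us assemble the edges of an even graph into routes while controlling almost half of the unfinished route ends. In Section 4 we prove that every integer solution with even degrees yields a $K$-route with no additional deadheading and with loads at most $(2H_K-1)Q$, and that $H_KQ$ can be necessary. In Section 5 we show that loads of $(2+o(1))Q\ln(1/\varepsilon)$ suffice if the total cost of such a solution may grow by a factor $1+\varepsilon$, and that $Q\ln(1/\varepsilon)$ can be necessary. The same examples show that the ratio between the optimum and the bound of [2] can approach $\mathrm e/(\mathrm e-1)$, even with unit demands.

Section 6 deals with fractional solutions. For $R=E$, the Capacitated Chinese Postman Problem, we obtain an approximate description of the polyhedron of deadheading vectors and two polynomial algorithms. One attains at most the optimal cost with loads $O(Q\log K)$. The other attains $1+\varepsilon$ times the optimal cost with loads $O(Q\log(1/\varepsilon))$, an exponential improvement on tour partitioning. For general $R$, we approximate the deadheading cost within a constant factor with loads $O(Q\log K)$. These algorithms exceed the capacity, so they do not improve the ratios of [19, 20] for capacity exactly $Q$.

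The closest results that we know concern flows with a single source or sink. Dinitz et al. [8] show that the cut condition is approximately sufficient for unsplittable flows. Chen et al. [6] prove a logarithmic upper bound and a harmonic lower bound for confluent flows; our first example and our exponential potential are in the spirit of theirs. These theorems produce paths or trees, whereas we need closed trails that share no edge. Our construction combines splitting off (Lovász [17]) with the counting of tight constraints used in iterated rounding (Beck and Fiala [1], Jain [15]). The harmonic estimate in Section 4 resembles that of Dietz and Sleator [7].

For $S\subseteq V$, we write $\delta(S)$ for the set of edges with exactly one endnode in $S$, and $\delta_R(S)=\delta(S)\cap R$. The total demand of the edges with at least one endnode in $S$ is $D(S)$. For a vector $z$ and an edge set $F$, we put $z(F)=\sum_{e\in F}z_e$, and $\chi^F$ is the incidence vector of $F$. Finally, $H_K=1+\frac12+\dots+\frac1K$ and $x^+=\max\{x,0\}$. A graph is *even* if all its degrees are even, and a *trail* is a walk that repeats no edge.

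## 2. The one-index relaxation of the CARP

The *deadheading vector* $z$ of a $K$-route gives, for each edge, the number of its traversals without service. The $K$-route has deadheading cost $cz$ and total cost $c(R)+cz$. Put

$$\Delta_z(S)=|\delta_R(S)|+z(\delta(S)).$$

If all the loads are at most $Q$, then for every $S\subseteq V-\{1\}$,

$$\Delta_z(S)\ge2\lceil D(S)/Q\rceil, \tag{1}$$

$$z(\delta(S))\ge1\quad\text{if }|\delta_R(S)|\text{ is odd}. \tag{2}$$

These are inequalities (14) and (15) of [2]. We will also use the following weaker form of (1):

$$\Delta_z(S)\ge2D(S)/Q. \tag{3}$$

For an integer vector $z\ge0$, let $G_z$ be the graph on $V$ with one *service copy* of each required edge and $z_e$ further copies of each edge $e$. Every copy keeps the cost of its edge. The cutset of $S$ in $G_z$ has $\Delta_z(S)$ edges. We call $z$ a *one-index solution for capacity $Q$* if $G_z$ is even and (3) holds. Every $\Delta_z(S)$ is then an even integer, so (1) and (2) hold as well.

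We give each edge $f$ of $G_z$ a *weight* $a_f\in[0,1]$. It equals $d_e/Q$ if $f$ is the service copy of $e$, and zero otherwise. Let $N_z$ be the network obtained by inserting in each edge $f$ of $G_z$ a midpoint with supply $a_f$. Each half-edge may carry at most $1/2$, in either direction. The next result is the usual relation between fractional capacity inequalities and single-commodity flows (see Gouveia [12]).

**Theorem 2.1.** *An integer vector $z\ge0$ satisfies* (3) *if and only if all the supplies of $N_z$ can be sent to the depot.*

**Proof:** By the max-flow min-cut theorem, the supplies can be sent if and only if the supply of every node set $X$ of $N_z$ avoiding the depot is at most half the number of half-edges leaving $X$.

Given $X$, let $S=X\cap V$, and let $r$ be the number of midpoints in $X$ whose edge has no endnode in $S$. The supply of $X$ is at most $D(S)/Q+r$, and at least $\Delta_z(S)+2r$ half-edges leave $X$. Hence (3) is sufficient.

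Conversely, given $S$, let $X$ consist of $S$ and the midpoints of all the edges with an endnode in $S$. Its supply is $D(S)/Q$, and exactly $\Delta_z(S)$ half-edges leave it. $\square$

The number of vehicles will cause no difficulty. Suppose that more than $K$ closed walks through the depot service $R$. The two least loaded ones have a combined load of at most

$$\frac{2K}{K+1}\,Q. \tag{4}$$

We can concatenate them at no cost, and repeat until $K$ walks remain.

On the other hand, some overload is needed in any polynomial approximation of the deadheading cost, unless P = NP, even if $R=E$. Join the depot to a node $v$ by $2K$ edges of demand one. For each item of size $s$ in a Bin Packing instance with bin size $B$, join $v$ to a new node by two edges of demand $s$. With $Q=2B+2$, there is a feasible $K$-route without deadheading if and only if the items fit into $K$ bins.

## 3. Flows on families of trails

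Let $z$ be a one-index solution. We will build the routes by concatenating trails of $G_z$, starting from its single edges. Each trail has two *ends*, which we regard as different even when they lie at the same node. A trail is called

- a *link* if neither end is at the depot;
- an *arm* if exactly one end is at the depot, the other being its *head*;
- *complete* if both ends are at the depot.

A *state* is a family of edge-disjoint trails that contains all the service copies and has an even number of ends at each node $v\ne1$. The number of ends outside the depot is twice the number of links plus the number of arms. Therefore the number of arms is even, and we denote it by $2k$.

A *flow* on a state assigns a value $\varphi_\alpha\in[-\frac12,\frac12]$ to each end $\alpha$ outside the depot, so that

$$\sum_{\alpha\text{ at }v}\varphi_\alpha=0\quad\text{for every node }v\ne1, \tag{5}$$

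$$\varphi_\alpha+\varphi_\beta=-a(T)\quad\text{for every link }T\text{ with ends }\alpha,\beta. \tag{6}$$

Thus $\varphi_\alpha$ is the amount that passes from the node into the trail. The value at the head of an arm $T$ is denoted by $h_T$. Adding equations (5) and using (6), we get

$$\sum_{T\text{ arm}}h_T=\sum_{T\text{ link}}a(T). \tag{7}$$

In the *initial state*, each edge of $G_z$ is a trail. Theorem 2.1 provides a flow on it. Since the half-edges at the depot also carry at most $1/2$, this flow satisfies

$$a(T)+h_T\le\tfrac12\quad\text{for every arm }T\text{ of the initial state}. \tag{8}$$

Suppose that two ends at a node $v\ne1$ have values with sum zero. To *splice* them is to concatenate their trails at these ends, keeping all the other values. There are four cases.

(a) Both ends belong to the same link. By (6) it has weight zero, so it contains no service copy, and we discard it.

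(b) They belong to different links. We obtain a link that satisfies (6).

(c) They belong to an arm $T$ and a link of weight $a$. We obtain an arm of weight $a(T)+a$ with head value $h_T-a$. Thus $a(T)+h_T$ does not change.

(d) They are the heads of two arms $T,T'$. We obtain a complete trail of weight $(a(T)+h_T)+(a(T')+h_{T'})$.

In each case the result is a state with a flow. The next theorem shows that a splice can always be made possible, and that there is considerable freedom in doing so. Given a flow and a set $F$ of arms, let $\Pi(F)$ be the polytope of the flows that agree with the given one at the heads of the arms in $F$.

**Theorem 3.1.** *Consider a state with a flow and $2k\ge2$ arms, and let $|F|\le k-1$. Then, at every vertex of $\Pi(F)$, some node $v\ne1$ has an end of value $\frac12$ and an end of value $-\frac12$.*

**Proof:** Let $U$ be the set of nodes other than the depot that have some end. Let $2j_v$ be the number of ends at $v\in U$, and put $j=\sum_{v\in U}j_v$. There are $2j$ variables and $j-k$ links. Hence $\Pi(F)$ is defined by the bounds on the variables and at most

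$$|U|+(j-k)+(k-1)=|U|+j-1$$

equations. At a vertex, the number of variables at a bound is therefore at least

$$2j-(|U|+j-1)=1+\sum_{v\in U}(j_v-1).$$

So some $v\in U$ has at least $j_v$ ends of value $\pm\frac12$. Choose $j_v$ of them. If both signs occur, we are done. Otherwise (5) forces each of the remaining $j_v$ ends at $v$ to be at the opposite bound. $\square$

This gives the following *splicing procedure*. Start from the initial state. While arms remain, choose a set $F$ of at most $k-1$ arms, replace the flow by a vertex of $\Pi(F)$, and make one splice.

Each iteration removes two ends, so there are at most as many iterations as edges in $G_z$. When no arm remains, all the links have weight zero by (7), and we discard them. The complete trails then service all of $R$, with a deadheading vector at most $z$.

Each variable appears in one equation (5) and in at most one other equation of $\Pi(F)$, always with coefficient one. The system is thus totally unimodular, and all the flows can be kept integer multiples of $1/(2Q)$. Consequently, the procedure runs in polynomial time when $G_z$ is given explicitly. This remains true if each vertex is chosen to minimize a linear function of polynomial size.

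## 4. Routes with no additional deadheading

We first use the freedom in Theorem 3.1 to protect the heaviest arms.

**Theorem 4.1.** *Let $z$ be a one-index solution for capacity $Q$. There is a $K$-route with deadheading vector at most $z$ and with all loads at most $(2H_K-1)Q$. It can be computed from $G_z$ in polynomial time.*

**Proof:** We run the splicing procedure with a nondecreasing threshold $\tau$, initially zero. Define

$$\Psi=\sum_{T\text{ link}}a(T)+\sum_{T\text{ arm}}(a(T)-\tau)^+.$$

Initially $\Psi=d(R)/Q\le K$. The value of $\Psi$ does not depend on the flow, and neither a splice nor an increase of $\tau$ can increase it.

At the beginning of each iteration, we raise $\tau$ continuously for as long as both $\Psi>1$ and at least $k$ arms have weight greater than $\tau$. Then we choose $F$ as follows.

- If $\Psi>1$, we take $F=\{T\text{ arm}:a(T)>\tau\}$, which has at most $k-1$ elements.
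- If $\Psi\le1$, we are in the *final phase*. We take $F=\emptyset$ in this and all the later iterations, and $\tau$ no longer changes.

We claim that, until the final phase begins,

$$a(T)+h_T\le\tau+\tfrac12\quad\text{for every arm }T. \tag{9}$$

This holds initially by (8), and it is preserved when $\tau$ is raised. When the flow is replaced, the arms in $F$ keep their head values, while the other arms have $a(T)\le\tau$ and $h_T\le\frac12$. Splices preserve (9) by (c). This proves the claim.

From (7) and (9) we obtain

$$\Psi=\sum_{T\text{ arm}}\max\{h_T,\ a(T)+h_T-\tau\}\le 2k\cdot\tfrac12=k. \tag{10}$$

Suppose that $\tau$ is being raised while $i-1<\Psi\le i$, where $i$ is an integer with $2\le i\le K$. By (10) we have $k\ge i$. At least $k$ arms have weight greater than $\tau$, so $\Psi$ decreases at a rate of at least $i$. Since $\Psi$ never increases, the total growth of $\tau$ while $\Psi$ lies in this interval is at most $1/i$. Therefore, at all times,

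$$\tau\le\frac12+\dots+\frac1K=H_K-1.$$

Every complete trail is formed from two arms. If this happens before the final phase, its weight is at most $2\tau+1$, by (d) and (9). If it happens in the final phase, its weight is at most $2\tau+\Psi\le2\tau+1$. In both cases the load is at most $(2H_K-1)Q$.

Finally, $2K/(K+1)\le2H_K-1$ for every $K\ge1$. By (4), we can reduce the number of routes to $K$ without exceeding the bound. $\square$

The unused edges of $G_z$ form an even graph. If $G_z$ is connected apart from isolated nodes, each nontrivial component of this graph can be inserted in a route that meets it. The deadheading vector is then exactly $z$.

The logarithm cannot be avoided, and it is not caused by the difficulty of packing the demands.

**Theorem 4.2.** *For every $K$ there is an instance with $R=E$ and unit demands in which $z=0$ is a one-index solution, but every set of routes that services $R$ without deadheading has a load of at least $H_KQ$.*

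**Proof:** Let $Q=2\cdot K!$. Take nodes $v_0,\dots,v_K$, where $v_K$ is the depot. For $i=1,\dots,K$, *layer $i$* consists of $2i$ paths between $v_{i-1}$ and $v_i$. Each of these paths has $Q/(2i)$ edges of unit demand and its own inner nodes. The graph is even and the total demand is $KQ$.

In $N_0$, let each path of layer $i$ receive $(i-1)/(2i)$ from $v_{i-1}$, collect its own supply $1/(2i)$, and deliver $1/2$ to $v_i$. No half-edge carries more than $1/2$. For $i<K$, node $v_i$ receives $i$ units and sends $i$ units. By Theorem 2.1, $z=0$ is a one-index solution.

Without deadheading, each route is a closed trail that services every edge it traverses. Consider a route that contains an edge of layer 1. It goes from the depot to $v_0$ and back, so it contains at least two whole paths of every layer. Its load is at least $\sum_{i=1}^K Q/i$. $\square$

Theorem 4.1 also gives instances that can be solved exactly, with no overload.

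**Corollary 4.3.** *Let $R=E$, let $G$ be $2N$-edge-connected for an integer $N\ge1$, and put $q=\max\{\lceil d(R)/N\rceil,\max_e d_e\}$. If*

$$Q\ge d(R)/K+(2H_N-1)q,$$

*then the CARP has the same optimal value as the Chinese Postman Problem, and it can be solved in polynomial time.*

**Proof:** Let $z$ be the deadheading vector of an optimal postman tour, which can be computed in polynomial time with $z\le\chi^E$ [9]. For nonempty $S\subseteq V-\{1\}$ we have $\Delta_z(S)\ge2N\ge2D(S)/q$. Theorem 4.1, for $N$ vehicles of capacity $q$, gives routes with loads at most $(2H_N-1)q$. Assign them one by one to the least loaded of the $K$ vehicles, whose load at that moment is at most $d(R)/K$. The result is feasible and costs no more than the postman tour, which is a lower bound. $\square$

## 5. The trade-off between cost and capacity

We now allow a little additional deadheading. The overload then becomes independent of $K$, because the long arms can be made to account for an exponentially small part of the cost.

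**Theorem 5.1.** *Let $z$ be a one-index solution for capacity $Q$, and let $L\ge4$. There is a $K$-route with all loads at most $LQ$ and total cost at most*

$$\bigl(1+L\exp(1-L/2)\bigr)\,(c(R)+cz).$$

*For rational $L$, it can be computed from $G_z$ in polynomial time.*

**Proof:** Put $C=c(R)+cz$ and $\theta=1-2/L$, so that $\frac12\le\theta<1$. For each edge $f$ of $G_z$, let $\mu_f=1/(1-\theta a_f)$. For an arm $T$ with edges $f_1,\dots,f_s$, listed from the depot, define

$$W(T)=\sum_{i=1}^s c_{f_i}\,\mu_{f_i}\mu_{f_{i+1}}\cdots\mu_{f_s},\qquad g_T=1-\theta\left(\tfrac12-h_T\right).$$

Note that $1-\theta\le g_T\le1$. When two arms are spliced into a complete trail, we keep a record of them and call them *retired*. Consider the potential

$$\Phi=\sum_{T\text{ arm}}W(T)g_T+\sum_{T\text{ link}}c(T)+(1-\theta)\sum_{T\text{ retired}}W(T).$$

An initial arm consisting of the edge $f$ has $g_T\le1-\theta a_f$ by (8), and hence $W(T)g_T\le c_f$. So $\Phi\le C$ initially.

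We run the splicing procedure with $F=\emptyset$, always choosing a vertex that minimizes $\sum_{T\text{ arm}}W(T)h_T$. Replacing the flow in this way does not increase $\Phi$. Neither do splices of types (a) and (b), nor those of type (d), since $g_T\ge1-\theta$.

In a splice of type (c), an arm $T$ and a link of weight $a$ and cost $c'$ form an arm $T'$. By (6), $a\le1$. The product of the numbers $1-\theta a_f$ over the link is at least $1-\theta a$. Therefore

$$W(T')\le\frac{W(T)+c'}{1-\theta a},\qquad g_{T'}=g_T-\theta a\le g_T(1-\theta a).$$

It follows that $W(T')g_{T'}\le W(T)g_T+c'$, and again $\Phi$ does not increase.

At the end, then, the values $W(T)$ of the retired arms add up to at most $C/(1-\theta)=CL/2$. For an edge $f$ of a retired arm, let $u_f$ be the weight of the part of the arm from $f$ to the head, $f$ included. Since $\mu_f\ge\exp(\theta a_f)$, summing over the edges of all the complete trails gives

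$$\sum_f c_f\exp(\theta u_f)\le CL/2. \tag{11}$$

We now construct the routes. Each complete trail is followed by one vehicle, which services only the service copies with $u_f\le L/2$. These have weight at most $L/2$ on each of the two arms.

For $j\ge0$, put $t_j=L/2+j(L-1)$. On a retired arm, the edges with $t_j<u_f\le t_{j+1}$ are consecutive, and their weight is at most $(L-1)+1=L$. If there are such edges, an additional vehicle follows the arm from the depot through the last of them, services the service copies among them, and returns the same way. It traverses only edges with $u_f>t_j$.

Thus $f$ receives at most $2n_f$ additional traversals, where $n_f$ is the number of indices $j$ with $t_j<u_f$. If $n_f>0$, then, as $\theta(L-1)\ge1$,

$$n_f\le1+\frac{u_f-L/2}{L-1}\le\exp\bigl(\theta(u_f-L/2)\bigr).$$

By (11), the additional cost is at most $2\exp(-\theta L/2)\cdot CL/2=L\exp(1-L/2)\,C$. The number of routes is reduced to $K$ by (4). For rational $L$, the numbers $W(T)$ are rationals of polynomial size. $\square$

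The exponential decay is the best possible, up to a factor of two in the exponent.

**Theorem 5.2.** *For all $L\ge1$ and $\varepsilon>0$, there is an instance with $R=E$, unit demands and positive costs in which $z=0$ is a one-index solution, but any set of routes that services $R$ with loads at most $LQ$ has total cost at least*

$$\left(\frac1{1-\exp(-L)}-\varepsilon\right)c(R).$$

**Proof:** Let $n\ge2$ and $m\ge1$ be integers, and put $Q=2n$ and $\rho=1-1/n$. For every integer $i\le m$, define $k_i=n^m\rho^i$ and $c_i=1/(2k_i)$.

Take nodes $v_0,\dots,v_m$, where $v_0$ is the depot. For $i=1,\dots,m$, *layer $i$* consists of $2k_i$ parallel edges between $v_{i-1}$ and $v_i$, each of unit demand and cost $c_i$. Then $c(R)=m$. Layers $i,\dots,m$ have total demand at most $2nk_i=Qk_i$, and we take $K=k_1$.

The graph is even. If $v_i$ is the node of least index in $S$, then $\delta(S)$ contains layer $i$ and $D(S)\le Qk_i$. So $z=0$ is a one-index solution.

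Put $\ell=\lceil Ln\rceil$ and $\eta=\rho^\ell/(1-\rho^\ell)$. We have $\eta(1-\rho^j)\le\rho^j$ exactly when $j\le\ell$, and hence

$$\sum_{j\ge0}\min\{\rho^j,\eta(1-\rho^j)\}=\eta\bigl(\ell-n(1-\rho^\ell)\bigr)+n\rho^\ell=\eta\ell. \tag{12}$$

Consider a route that services some edge. Let $s$ be its service cost, $b$ its deadheading cost, and $t$ the last layer in which it services an edge. Charge $c_i$ to each of its deadheading traversals in layer $i$, and $\eta(c_t-c_i)\ge0$ to each of its services in layer $i$. The route services at most $2\ell$ edges, so the total charge is at most $b-\eta s+2\ell\eta c_t$.

The route crosses each of the layers $1,\dots,t$ at least twice. Using $c_{t-j}=c_t\rho^j$ and (12), we obtain

$$b-\eta s+2\ell\eta c_t\ \ge\ 2\sum_{i=1}^t\min\{c_i,\eta(c_t-c_i)\}\ \ge\ 2\ell\eta c_t-2\sum_{i\le0}c_i.$$

That is, $b\ge\eta s-n/k_0$.

At most $|R|\le2nk_0$ routes service some edge. Summing over them, the deadheading cost is at least $\eta m-2n^2$. The ratio between the total cost and $c(R)$ is therefore at least

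$$\frac1{1-\rho^\ell}-\frac{2n^2}m.$$

As $\rho^\ell\to\exp(-L)$ when $n\to\infty$, it suffices to choose first $n$ and then $m$ large enough. $\square$

In these instances the lower bound given by (1) and (2) equals $c(R)$. With $L=1$, we see that the optimum can exceed this bound by any factor smaller than $\mathrm e/(\mathrm e-1)\approx1.58$. Imposing integrality and even degrees does not reduce this gap.

## 6. Polyhedral and algorithmic results

Fix $G$, the demands and $K$. Let $P_{\rm DH}(Q)$ be the set of vectors that dominate a convex combination of deadheading vectors of $K$-routes with loads at most $Q$. It is the image of the CARP polyhedron of [2] when the deadheading variables are added over the vehicles. Let $P_{\rm CUT}(Q)$ be the set of vectors $z\ge0$ that satisfy (1) and (2).

We also need a relaxation that can be optimized in polynomial time. Let $P'_{\rm CUT}(Q)$ be the set of vectors $z\ge0$ that satisfy (2), (3) and the following special case of (1):

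$$z(\delta(S))\ge2\quad\text{for }S\subseteq V-\{1\}\text{ with }\delta_R(S)=\emptyset\text{ and }D(S)>0. \tag{13}$$

Inequalities (2) can be separated by the algorithm of Padberg and Rao [18], and (3) by a maximum flow computation [2]. Inequalities (13) can be separated by minimum cut computations after contracting the required edges. By the ellipsoid method [13], we can compute in polynomial time

$$\mathit{LB}=\min\{cz:z\in P'_{\rm CUT}(Q)\}$$

and a minimizer. No right-hand side exceeds $2|R|$, so we may assume the same of the entries of this minimizer. The value $\mathit{LB}$ is a lower bound on the optimal deadheading cost for capacity $Q$.

Call $J\subseteq E$ a *parity correction* if $G_{\chi^J}$ is even. We use the theorem of Edmonds and Johnson [9]: a vector $z\ge0$ satisfies (2) if and only if it dominates a convex combination of incidence vectors of parity corrections, and a cheapest parity correction can be found in polynomial time.

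**Theorem 6.1.** *Suppose that $R=E$.*

(a) $P_{\rm DH}(Q)\subseteq P_{\rm CUT}(Q)\subseteq P'_{\rm CUT}(Q)\subseteq P_{\rm DH}\bigl(3(2H_K-1)Q\bigr)$.

(b) *A $K$-route with deadheading cost at most $\mathit{LB}$ and loads at most $3(2H_K-1)Q$ can be computed in polynomial time.*

(c) *For rational $L\ge4$, a $K$-route with total cost at most $(1+L\exp(1-L/2))(c(R)+\mathit{LB})$ and loads at most $3LQ$ can be computed in polynomial time.*

**Proof:** Let $z^*\in P'_{\rm CUT}(Q)$. For a parity correction $J$, define an integer vector $z^J\ge0$ as follows. If $z^*_e<1$, put $z^J_e=\chi^J_e$. Otherwise, let $z^J_e$ be the largest integer not exceeding $z^*_e$ that has the parity of $\chi^J_e$. Then $G_{z^J}$ is even, and

$$1+z^J_e\ \ge\ \max\{1,\lfloor z^*_e\rfloor\}\ \ge\ (1+z^*_e)/3\quad\text{for all }e\in E.$$

Since $R=E$, this gives $\Delta_{z^J}(S)\ge\Delta_{z^*}(S)/3$ for every $S$. So $z^J$ is a one-index solution for capacity $3Q$.

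(a) Only the last inclusion needs proof. By Theorem 4.1, every $z^J$ belongs to $P_{\rm DH}(3(2H_K-1)Q)$. Take a convex combination with $\sum_J\lambda_J\chi^J\le z^*$. The definition of $z^J$ then gives $\sum_J\lambda_Jz^J\le z^*$.

(b), (c) Let $z^*$ attain $\mathit{LB}$. Choose a cheapest parity correction $J$ for the costs that equal $c_e$ where $z^*_e<1$ and zero elsewhere. On the edges with $z^*_e<1$, the total cost of $z^J$ is at most that of $z^*$. On the other edges, $z^J_e\le z^*_e$. Hence $cz^J\le\mathit{LB}$, and we apply Theorems 4.1 and 5.1 with capacity $3Q$. $\square$

By Theorem 4.2, the inclusion $P_{\rm CUT}(Q)\subseteq P_{\rm DH}(\lambda Q)$ can fail for every $\lambda<H_K$. Thus the factor in part (a) is the best possible up to a constant.

For an arbitrary set of required edges, we lose a constant factor in the deadheading cost.

**Theorem 6.2.** *For every instance and every positive integer $t$, one can compute in polynomial time a $K$-route with loads at most $4(t+1)(2H_K-1)Q$ and deadheading cost at most $(3+1/t)\mathit{LB}$. If the required edges form a connected graph containing the depot, the latter bound improves to $(1+1/t)\mathit{LB}$.*

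**Proof:** Let $z^*$ attain $\mathit{LB}$, and let $J$ be a cheapest parity correction, so that $c(J)\le\mathit{LB}$. In the connected case, put $z^0=\chi^J$.

In the general case, contract the components of $(V,R)$. Regard as terminals those that contain the depot or a required edge. By (13), $z^*/2$ gives value at least one to every cutset that separates terminals. The algorithm of Goemans and Williamson [10] finds a tree $Y$ connecting the terminals whose cost is at most twice that of any nonnegative vector with this property. So $c(Y)\le\mathit{LB}$, and we put $z^0=\chi^J+2\chi^Y$, which has $cz^0\le3\mathit{LB}$.

In both cases, $G_{z^0}$ is even and the component of the depot contains all the service copies. Follow an Euler tour of this component from the depot, and close a segment whenever its demand reaches at least $tQ$. Call these segments *full*. Their demands are less than $(t+1)Q$. There may be one further segment, which has demand less than $tQ$ and ends at the depot.

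For $S\subseteq V-\{1\}$, let $\nu(S)$ be the number of full segments with all their nodes in $S$. By (3),

$$\nu(S)\le\frac{D(S)}{tQ}\le\frac{\Delta_{z^*}(S)}{2t}. \tag{14}$$

Add to $G$ one source of supply one for each full segment, with free uncapacitated arcs to all the nodes of the segment. By (14) and the max-flow min-cut theorem, these supplies can be sent to the depot with at most $(\chi^R_e+z^*_e)/(2t)$ units on each edge $e$.

Let the first unit on a required edge be free, and let every other unit on an edge $e$ cost $c_e$. The flow just found costs at most $\mathit{LB}/(2t)$. This minimum cost flow problem has an integer optimal solution. Let $w_e$ be the number of paid units on $e$ in such a solution. Then

$$cw\le\frac{\mathit{LB}}{2t},\qquad \nu(S)\le|\delta_R(S)|+w(\delta(S))\quad\text{for all }S\subseteq V-\{1\}.$$

Put $z=z^0+2w$. Then $G_z$ is even and $cz\le cz^0+\mathit{LB}/t$. A segment with a node in $S$ either is counted by $\nu(S)$ or contains a copy of an edge of $\delta(S)$. There are at most $\Delta_z(S)$ segments of each kind. Therefore

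$$D(S)\le2\Delta_z(S)\,(t+1)Q.$$

So $z$ is a one-index solution for capacity $4(t+1)Q$, and Theorem 4.1 completes the proof. $\square$

Two questions remain open. The first is the exact overload factor in Theorem 4.1, which lies between $H_K$ and $2H_K-1$. The second arises because Theorems 4.2 and 5.2 limit only the one-index relaxation. We do not know whether, for $R=E$, a stronger relaxation could give at most the optimal cost with loads $O(Q)$ in polynomial time.
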